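# Bulk motions can slow Krylov convergence in line transfer: sharp bounds for complete redistribution with Lorentz wings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the transfer of a spectral line with Lorentz wings through a moving medium, for isotropic or dipole scattering with complete frequency redistribution. Benedusi, Riva, Belluzzi and Serra-Capizzano linked the mesh robustness of unpreconditioned Krylov methods to eigenvalue clustering, and left open the role of the physical parameters. We determine this role in the worst case. Let the optical thickness be at most $T$, the speed at most $V$, and the photon destruction probability at least $\epsilon$. The worst-case number of GMRES iterations needed to halve the opacity-weighted residual of the continuous problem has the exact order
$$\min\{\epsilon^{-1/2},\ T^{1/3},\ T^{1/4}+V^{1/2}\}.$$
In a conservative homogeneous slab, a fast and rapidly oscillating shear flow thus raises the count from $T^{1/4}$ to $T^{1/3}$, and no velocity field or geometry does worse. For vertical flows the worst case is $(T/\log T)^{1/3}$. The lower bounds also hold for Euclidean GMRES on sufficiently fine implicit Euler $S_N$ discretizations, with suitable nonnegative right-hand sides.

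## 1 Introduction

Spectral lines carry much of what is known about stellar atmospheres. When scattering dominates, computing them requires a solution of the radiative transfer (RT) equation that is consistent with its own scattering source. In the linear case this is a system $(Id-\Lambda\Sigma)I=b$, with a transfer operator $\Lambda$ and a scattering operator $\Sigma$. It is commonly solved by a matrix-free Krylov method such as GMRES [14].

Benedusi, Riva, Belluzzi and Serra-Capizzano [1] analyzed the discrete ordinates ($S_N$) matrices of this system by symbol theory. They explain the insensitivity of the iteration count to refinement by the clustering of the eigenvalues at one. In their conclusions they expect robustness with respect to the physical parameters too, and leave this question, with the influence of geometry, for later study. Their tests include a static slab with a Lorentz profile and complete frequency redistribution (CRD), and a moving three-dimensional atmosphere with dipole CRD scattering.

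Much is known about the gap between the spectrum of $\Lambda\Sigma$ and one. For general scattering kernels, Egger and Schlottbom [5] bound it below by a quantity exponentially small in the optical thickness $T$. For homogeneous conservative monochromatic scattering its order is $T^{-2}$; see [6] for a recent proof on convex domains. For a Lorentz line in a homogeneous medium *at rest*, the order $T^{-1/2}$ is classical [2, 3, 4]. Some loss of robustness in thick media is therefore to be anticipated, although a small gap alone gives no lower bound for GMRES.

The effect of motion is less clear. Velocity gradients are usually associated with easier escape of photons [7], and CRD transfer in random velocity fields has long been studied [8]. Enhanced trapping by the thermal motion of cold atoms was found in [9], in a different model without CRD. We know of no earlier sharp estimate, of the gap or of the iteration count, that is uniform over velocity fields.

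This work provides such estimates for isotropic and dipole CRD scattering with Lorentz wings. In particular, without photon destruction, the smallest gap over all flows has order $T^{-2/3}$ instead of $T^{-1/2}$. The largest GMRES iteration count, in the opacity-weighted norm, has order $T^{1/3}$ instead of $T^{1/4}$. Both extremes occur in a homogeneous slab with a smooth horizontal flow. The spectrum of $Id-\Lambda\Sigma$ in these examples is real and accumulates only at one, so clustering cannot distinguish them from the slab at rest.

The idea behind the examples is as follows. A flow of amplitude $U$ spreads the opacity over a frequency band of width $U$ and optical thickness $T/U$. A photon leaves either by diffusing within the band, at rate $(U/T)^2$ per scattering, or by being emitted outside it. If the line-of-sight velocities follow a semicircle law, the second rate is only of order $1/U$. The two rates balance at $U=T^{2/3}$.

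Section 2 introduces the model and Section 3 its discretization. Section 4 contains the analysis, which leads to the main results, Theorems 4.4 and 4.5. Section 5 treats a single sine wave, and Section 6 discusses the scope of the results.

## 2 Model

The spatial domain $D$ is either a bounded convex subset of $\mathbb R^3$ or a slab $0<z<L$. In a slab all quantities depend on $x$ only through $z$, and $dx$ means $dz$. A *ray* is a pair $r=(\Omega,\nu)\in\mathbb S^2\times\mathbb R$, where $\nu$ is the reduced frequency. We write $\mu=\Omega_3$ and $dr=d\Omega\,d\nu$, with $d\Omega$ normalized to total mass one.

The line profile $\varphi$ is continuous and even, has integral one, and satisfies
$$\frac{a^{-1}}{1+\nu^2}\le\varphi(\nu)\le\frac{a}{1+\nu^2}\tag{1}$$
for some $a\ge1$. This covers the Lorentz profile and each Voigt profile with positive damping. Throughout, $c$ and $C$ denote positive constants that depend only on $a$.

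A medium is described by bounded measurable functions: the frequency-integrated opacity $k(x)>0$, the albedo $\alpha(x)\in[0,1]$, and the bulk velocity $v(x)\in\mathbb R^3$, measured in line widths. We set
$$\phi(x,r)=\varphi(\nu-v(x)\cdot\Omega),\qquad \chi=k\phi .$$
The intensity $I=\Lambda S$ produced by a source function $S$ solves
$$\Omega\cdot\nabla I=\chi\,(S-I),\qquad I=0\ \text{ for incoming directions}.\tag{2}$$
The scattering operator is
$$\Sigma I(x,r)=\alpha(x)\int\Big[1+\frac\omega4\big(3(\Omega\cdot\Omega')^2-1\big)\Big]\phi(x,r')\,I(x,r')\,dr',\qquad 0\le\omega\le1 .\tag{3}$$
Scattering is isotropic for $\omega=0$ and of dipole type for $\omega=1$. The RT system is $(Id-\Lambda\Sigma)I=b$, and a thermal source $t(x)\ge0$ gives $b=\Lambda t$.

We work in $\mathcal H=L^2(\chi\,dx\,dr)$. After $m$ steps from the zero initial guess, GMRES has the relative residual
$$\rho_m(b)=\min_{\deg p\le m,\ p(1)=1}\frac{\|p(\Lambda\Sigma)b\|}{\|b\|}.$$
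A lower bound on $\rho_m$ applies to every method whose iterate lies in the same Krylov space. This includes restarted GMRES and BiCGStab, counted in operator applications.

**Definition 2.1.** Let $T\ge3$, $V\in[0,\infty]$ and $\epsilon\in[0,1/2]$. The class $\mathcal C(T,V,\epsilon)$ consists of the media with $|v|\le V$, $\alpha\le1-\epsilon$, and $\int k\le2T$ along every line with $|\mu|\ge1/2$. The *reference slab* is $0<z<T$ with $k=1$, $\alpha=1-\epsilon$ and $\omega=0$.

For a slab, the condition on $k$ says exactly that the vertical optical thickness is at most $T$. In the reference slab, only the velocity remains to be chosen.

## 3 Discretization and operator assembly

We discretize the reference slab as in [1]. Take a uniform grid $0=z_1<\dots<z_{N_s}=T$ of step $\Delta z$, the trapezoidal rule of step $\Delta\nu$ on $[-\nu_{\max},\nu_{\max}]$, and an angular rule with positive weights and no node on $\mu=0$. Their product gives rays $r_l$ with weights $w_l$, for $l=1,\dots,N_r$, and $N=N_sN_r$ unknowns. For vertical flows nothing depends on the azimuth, and a rule in $\mu$ alone may be used.

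The matrix $\Lambda_N$ applies the implicit Euler method on each ray. For $\mu>0$,
$$I_1=0,\qquad I_{i+1}=\frac{I_i+\Delta\tau_i\,S_{i+1}}{1+\Delta\tau_i},\qquad \Delta\tau_i=\frac1{|\mu|}\int_{z_i}^{z_{i+1}}\phi(z,r)\,dz,$$
and the recursion is reversed for $\mu<0$. Define $\Pi_N\in\mathbb R^{N_s\times N}$ by
$$(\Pi_N\mathbf I)_i=\sum_l w_l\,\phi(z_i,r_l)\,I_{i,l},$$
and let $J_N\in\mathbb R^{N\times N_s}$ copy a spatial vector to all rays. The global matrix is
$$A_N=Id_N-\Lambda_N\Sigma_N,\qquad \Sigma_N=(1-\epsilon)J_N\Pi_N .$$

A *refinement sequence* is one for which $\Delta z\to0$, $\Delta\nu\to0$, $\nu_{\max}\to\infty$, and the angular rules converge weakly to $d\Omega$. No relation between these rates is required.

## 4 Spectral analysis

Section 4.1 reduces the upper bounds to a coercivity estimate, and the lower bounds to the presence of suitably spaced eigenvalues. Sections 4.2 and 4.3 establish these two properties, and Section 4.4 combines them.

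### 4.1 Preliminaries

Let $S\in\mathcal H$ be real and $I=\Lambda S$. Along each line, (2) gives $\int\chi(S-I)I=\frac12I_{\rm out}^2\ge0$. Hence $\|\Lambda S\|^2\le\langle\Lambda S,S\rangle$ and $\|\Lambda\|\le1$. Moreover, the quadratic form $\mathcal E(S)=\langle S-\Lambda S,S\rangle$ satisfies
$$\|S-\Lambda S\|^2\le\mathcal E(S)\le\|S\|^2.\tag{4}$$

The operator $\Pi I=\int\phi I\,dr$ is the orthogonal projection onto functions of $x$ alone. Let $\Pi_2$ be the orthogonal projection onto functions that are independent of $\nu$ and are spherical harmonics of degree two in $\Omega$. By the addition theorem, $\Sigma=\alpha(\Pi+\frac\omega{10}\Pi_2)$, so
$$0\le\Sigma\le(1-\epsilon)Q,\qquad Q=\tfrac12(Id+\Pi).\tag{5}$$

The first proposition uses the familiar symmetrization of transport operators (see [10] for heterogeneous monochromatic media) and the Chebyshev bound.

**Proposition 4.1.** *Consider a medium in $\mathcal C(T,V,\epsilon)$ such that $\mathcal E(f)\ge\delta\|f\|^2$ for all $f=f(x)$, where $0<\delta\le1$. Put $\delta'=\max\{\epsilon,\delta/4\}$. Then $\operatorname{spec}(\Lambda\Sigma)\subset[0,1-\delta']$, and*
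$$\rho_m(b)\le2e^{-2(m-1)\sqrt{\delta'}}\qquad\text{for all } b\neq0,\ m\ge1.$$

**Proof:** Let $\mathcal RI(x,r)=I(x,-r)$, with $-r=(-\Omega,-\nu)$. Since $\varphi$ is even, $\chi(x,-r)=\chi(x,r)$ for every velocity field. Reversing each line therefore gives $\Lambda^*=\mathcal R\Lambda\mathcal R$. Also $\Sigma\mathcal R=\mathcal R\Sigma=\Sigma$, and the same holds for $\Sigma^{1/2}$. Thus $K=\Sigma^{1/2}\Lambda\Sigma^{1/2}$ is self-adjoint and nonnegative.

Write $S=\Sigma^{1/2}g=f+S^\perp$ with $f=\Pi S$. By (5), $\|Q^{-1/2}\Sigma^{1/2}\|^2\le1-\epsilon$, that is,
$$\|f\|^2+2\|S^\perp\|^2\le(1-\epsilon)\|g\|^2 .$$
The form $\mathcal E$ is nonnegative, so (4) gives
$$\delta\|f\|^2\le2\mathcal E(S)+2\mathcal E(S^\perp)\le4\mathcal E(S)+2\|S^\perp\|^2.$$
It follows that
$$\langle Kg,g\rangle=\|S\|^2-\mathcal E(S)\le\Big(1-\frac\delta4\Big)\|f\|^2+\frac32\|S^\perp\|^2\le\Big(1-\frac\delta4\Big)(1-\epsilon)\|g\|^2 .$$
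The operators $K$ and $\Lambda\Sigma$ have the same nonzero spectrum, which proves the first claim.

For $p(\lambda)=\lambda q(\lambda)$ we have $p(\Lambda\Sigma)=\Lambda\Sigma^{1/2}q(K)\Sigma^{1/2}$. Take for $q$ the Chebyshev polynomial of degree $m-1$ on $[0,1-\delta']$, normalized by $q(1)=1$. Its maximum on that interval is at most $2\big(\frac{1-\sqrt{\delta'}}{1+\sqrt{\delta'}}\big)^{m-1}$, which proves the second claim. $\bullet$

In a slab with $k=1$, let $G$ be the restriction of $\Pi\Lambda$ to functions of $z$. It has the symmetric nonnegative kernel
$$G(z,z')=\int_{\mu>0}\frac{\phi(z,r)\phi(z',r)}{\mu}\exp\Big(-\frac1\mu\Big|\int_{z'}^z\phi(s,r)\,ds\Big|\Big)\,dr,\tag{6}$$
and $G1\le1$. We write $C_v$ for constants that may also depend on $\sup|v|$; they occur only in qualitative arguments. From (1) and $e^{-x}\le x^{-1/4}$ we get $G(z,z')\le C_v|z-z'|^{-1/4}$, so $G$ is compact on $L^2$. If $v$ is continuous, the kernel is continuous off the diagonal, and $G$ maps $L^2$ into continuous functions. In the reference slab we identify $K$ with $(1-\epsilon)G$ acting on $L^2(0,T)$.

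**Definition 4.1.** A nonnegative operator has *$\eta$-dense spectrum* if, for each $s\in[0,1]$, its spectrum contains a point $\lambda$ with $|\sqrt\lambda-s|\le\eta$.

The use of Lagrange interpolation at eigenvalues to construct slow right-hand sides goes back at least to Greenbaum [13]. The next proposition also makes the source nonnegative.

**Proposition 4.2.** *Consider the reference slab with a continuous velocity. Suppose that $Id-K$ has $\eta$-dense spectrum, and let $1\le m\le1/(160\eta)$. Then there is a continuous $t\ge0$ such that $t,Kt,\dots,K^mt$ are linearly independent and*
$$\|Kp(K)t\|\ge\tfrac35\,|p(1)|\,\|t\|\qquad\text{whenever }\deg p\le m.\tag{7}$$
*In particular, $\rho_m(\Lambda t)\ge3/5$.*

**Proof:** Put $\theta=1/80$ and $\lambda_0=\min\operatorname{spec}(Id-K)$. By hypothesis we can choose spectral points $\lambda_1,\dots,\lambda_m$ so that $x_j=2m\sqrt{\lambda_j}$ satisfies $|x_j-j|\le\theta$ for $0\le j\le m$. The $\lambda_j$ are distinct and smaller than $0.26$. By compactness they are eigenvalues, with real continuous orthonormal eigenfunctions $\psi_j$. We may take $\psi_0\ge0$: since the kernel is nonnegative, $|\psi_0|$ also maximizes the Rayleigh quotient of $K$.

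Lagrange interpolation gives
$$p(1)=\sum_{j=0}^m\ell_j\,p(1-\lambda_j),\qquad \ell_j=\prod_{i\ne j}\frac{x_i^2}{x_i^2-x_j^2}.$$
Fix $j\ge1$. The factor with $i=0$ has modulus at most $\theta^2/(j(j-2\theta))\le1.03\,\theta^2j^{-2}$. At the unperturbed nodes $x_i=i$, the product of the other factors has modulus
$$\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2 .$$
Now move the nodes linearly to their actual positions. The moduli of the two partial derivatives of $\log\big(x_i^2/|x_i^2-x_j^2|\big)$ add up to
$$\frac{2x_j}{x_i|x_i-x_j|}\le\frac{20}{3}\,\frac{j}{i\,|i-j|}.$$
By partial fractions, $\sum_{i\ge1,\,i\ne j}j/(i|i-j|)\le3(1+\log j)$. The product therefore grows by a factor at most $(ej)^{20\theta}=(ej)^{1/4}$. Using also $\sum_j\ell_j=1$, we obtain
$$|\ell_j|\le3\theta^2j^{-7/4}\quad(j\ge1),\qquad|\ell_0|\le1+7\theta^2 .$$

Set $c_0=1$ and $c_j=\theta j^{-7/6}$ for $j\ge1$. Then
$$\sum_{j\ge1}c_j\le7\theta,\qquad\sum_{j\ge0}\frac{\ell_j^2}{c_j^2}\le(1+7\theta^2)^2+63\theta^2<1.02 .$$
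Define
$$t_0=\psi_0+\sum_{j=1}^mc_j|\psi_j|,\qquad t=t_0+\sum_{j=1}^m\pm c_j\psi_j,$$
where the $j$th sign is that of $\langle t_0,\psi_j\rangle$, and is $+$ if this vanishes. Then $t\ge0$, $\|t\|\le1+14\theta<1.2$, and $|\langle t,\psi_j\rangle|\ge c_j$ for $0\le j\le m$. The last property gives the linear independence. By the Cauchy–Schwarz inequality,
$$\|Kp(K)t\|\ge0.74\Big(\sum_jc_j^2\,|p(1-\lambda_j)|^2\Big)^{1/2}\ge0.73\,|p(1)|,$$
which proves (7).

Finally, $p(\Lambda\Sigma)\Lambda t=\Lambda p(K)t$, and $\|Kf\|\le\|\Lambda f\|\le\|f\|$ for $f=f(z)$. Hence $\rho_m(\Lambda t)\ge3/5$. $\bullet$

The lower bound passes to the matrices of Section 3, in the Euclidean norm $|\cdot|$.

**Proposition 4.3.** *Under the hypotheses of Proposition 4.2, along every refinement sequence there are entrywise nonnegative vectors $\mathbf b_N$ such that*
$$\liminf_{N\to\infty}\ \min_{\deg q\le m,\ q(0)=1}\frac{|q(A_N)\mathbf b_N|}{|\mathbf b_N|}\ge\frac35 .\tag{8}$$

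**Proof:** Let $K_N=(1-\epsilon)\Pi_N\Lambda_NJ_N$, and let $f$ be continuous on $[0,T]$. The exact and discrete intensities with source $f$ are bounded by $\|f\|_\infty$. On the rays with $|\mu|\ge\gamma$ and $|\nu|\le1/\gamma$, implicit Euler converges uniformly, and $\phi\,\Lambda f$ is uniformly continuous in $(z,r)$. Since $\phi\le C_v/(1+\nu^2)$, the other rays contribute at most $C_v\gamma\|f\|_\infty+o(1)$ to the scattering integral and to its quadrature. Letting $\gamma\to0$ shows that $K_Nf-Kf\to0$ uniformly on the grid.

The maximum norms of the $K_N$ are bounded. By induction, $K_N^j\mathbf t-K^jt\to0$ uniformly for $j\le m$, where $\mathbf t$ samples the source $t$ of Proposition 4.2. The Gram matrices of the vectors $K_N^j\mathbf t$, multiplied by $\Delta z$, thus converge to the positive definite Gram matrix of the functions $K^jt$. Consequently
$$\min_{p}\frac{|p(K_N)\mathbf t|}{|\mathbf t|}\longrightarrow\min_{p}\frac{\|p(K)t\|}{\|t\|}\ge\frac35,\tag{9}$$
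where the minima are over $\deg p\le m$ with $p(1)=1$.

The matrix $\Pi_N\Pi_N^{\mathsf T}$ is diagonal. If $w_\Omega$ denotes the angular weights, its entries are
$$d_i=\sum_lw_l^2\phi(z_i,r_l)^2=\Delta\nu\Big(\sum_\Omega w_\Omega^2\Big)\Big(\int\varphi^2+o(1)\Big),$$
uniformly in $i$. Take $\mathbf b_N=\Pi_N^{\mathsf T}\operatorname{diag}(d_i)^{-1}\mathbf t\ge0$. Then $\Pi_N\mathbf b_N=\mathbf t$ and $|\mathbf b_N|^2\le|\mathbf t|^2/\min d_i$. Since $\Pi_N\Lambda_N\Sigma_N=K_N\Pi_N$ and $\|\Pi_N\|_2^2=\max d_i$,
$$\frac{|p(\Lambda_N\Sigma_N)\mathbf b_N|}{|\mathbf b_N|}\ge\Big(\frac{\min d_i}{\max d_i}\Big)^{1/2}\frac{|p(K_N)\mathbf t|}{|\mathbf t|}.$$
The first factor tends to one, and (9) gives (8). $\bullet$

### 4.2 Coercivity for arbitrary flows

**Theorem 4.1.** *For every medium in $\mathcal C(T,V,\epsilon)$ and every $f=f(x)$ in $\mathcal H$,*
$$\|f\|^2\le C\min\{T^{2/3},\,V+\sqrt T\}\;\mathcal E(f).$$

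**Proof:** Fix a line with $|\mu|\ge1/2$. Parametrize it by the frequency-integrated optical depth $s\in[0,L]$, where $L\le2T$, and let $w(s)=v\cdot\Omega$. On this line, $I=\Lambda f$ satisfies
$$\partial_sI=\varphi(\nu-w(s))\,(f-I),\qquad I(0,\nu)=0 .$$
Define
$$d(s)=\int\varphi(\nu-w(s))\,\big(f(s)-I(s,\nu)\big)^2d\nu,\qquad\mathcal D=\int_0^Ld(s)\,ds,\qquad\tau(\nu)=\int_0^L\varphi(\nu-w(s))\,ds .$$
For every measurable set $F$ of frequencies, the differential equation and the Cauchy–Schwarz inequality give
$$\int_F\max_s|I(s,\nu)|\,d\nu\le\int_F\int_0^L|\partial_sI|\,ds\,d\nu\le\Big(\mathcal D\int_F\tau\Big)^{1/2}.\tag{10}$$

Let $W\ge1$, and consider the moving window $F_s=w(s)+[3W,4W]$. On it, $\varphi(\nu-w(s))\ge cW^{-2}$. Averaging $|f|\le|f-I|+|I|$ over $F_s$, we find
$$|f(s)|\le C\big(Wd(s)\big)^{1/2}+\frac1W\Big(\mathcal D\int_{F_s}\tau\Big)^{1/2}.$$
Squaring and integrating gives
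$$\int_0^Lf^2\,ds\le C\,\mathcal D\,\Big(W+\frac{T}{W^2}\sup_s\int_{F_s}\tau\Big).\tag{11}$$

We use (11) twice. First, $\int_{\mathbb R}\tau=L\le2T$, so for $W=T^{2/3}$ the bracket is at most $3T^{2/3}$. Second, if $V<\infty$, take $W=V+\sqrt T$. For $\nu\in F_s$ and every $s'$ we have $|\nu-w(s')|\ge W$. Hence $\int_{F_s}\tau\le CT/W$, and the bracket is at most $W+CT^2/W^3\le CW$.

Now integrate over all lines with $|\mu|\ge1/2$. The left side of (11) gives $\frac12\|f\|^2$. The integral of $\mathcal D$ is at most $\|f-\Lambda f\|^2$, which is at most $\mathcal E(f)$ by (4). $\bullet$

In a cylindrically symmetric slab the velocity is vertical. Oblique rays then see smaller Doppler shifts, which improves the estimate by a power of a logarithm.

**Theorem 4.2.** *For every slab in $\mathcal C(T,\infty,\epsilon)$ with $v=(0,0,v_3(z))$ and every $f=f(z)$ in $\mathcal H$,*
$$\|f\|^2\le C\,(T/\log T)^{2/3}\,\mathcal E(f).$$

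**Proof:** A change of variable gives $k=1$ and $L\le T$. Put $U=T^{2/3}(\log T)^{1/3}$, so that $(\log T)/U=(\log T/T)^{2/3}$. We first prove that
$$\mathcal E(f)\ge c\,|Z|\,\frac{\log T}{U}\qquad\text{if }0\le f\le1\text{ and }Z=\{f=1\}.\tag{12}$$
We may assume $\mathcal E(f)\le T(\log T)/U=U^2/T$, since otherwise (12) is immediate.

Let $I=\Lambda f$ and $\mathcal D_\mu=\iint\varphi(\nu-\mu v_3)(f-I)^2\,dz\,d\nu$. By (4), $\int_0^1\mathcal D_\mu\,d\mu\le2\mathcal E(f)$. Choose $\mu_0\in[1/2,1]$ with $\mathcal D_{\mu_0}\le4\mathcal E(f)$. As in (10),
$$\int\max_zI(z,\mu_0,\nu)\,d\nu\le\mu_0^{-1}(T\mathcal D_{\mu_0})^{1/2}\le4U .$$
Thus $E=\{\nu:\max_zI(z,\mu_0,\nu)>1/4\}$ has measure at most $16U$. Let $Y=\{f\ge1/2\}$. In the direction $\mu_0$ we have $f-I\ge1/4$ on $Y\times E^c$, whence
$$\int_Y\int_{E^c}\varphi(\nu-\mu_0v_3)\,d\nu\,dz\le64\,\mathcal E(f).\tag{13}$$

Next let $T^{-1/10}\le\mu\le1$ and $\gamma=\mu/\mu_0\in[\mu,2\mu]$. The optical thickness of $Y$ along the ray $(\mu,\nu)$ is
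$$\tau_Y(\nu)=\frac1\mu\int_Y\varphi(\nu-\mu v_3)\,dz .$$
By (1), $\varphi(\gamma x)\le C\gamma^{-2}\varphi(x)$. Rescaling the frequency in (13) therefore gives
$$\int_{(\gamma E)^c}\tau_Y\,d\nu\le C\mu^{-2}\mathcal E(f)\le C\mu U,$$
where the last step uses $\mu^{-3}U/T\le T^{-1/30}(\log T)^{1/3}\le C$. Hence $E_\mu=\{\tau_Y>1/4\}$ has measure at most $C_1\mu U$, for a constant $C_1\ge1$.

For $\nu\notin E_\mu$, the bound $f\le\frac12+\mathbf 1_Y$ implies $I\le\frac12+\tau_Y\le\frac34$. For each $z\in Z$, at least half of the interval $|\nu-\mu v_3(z)|\le C_1\mu U$ lies outside $E_\mu$. Since $\mu U\ge1$, (1) yields $\mathcal D_\mu\ge c|Z|/(\mu U)$. Integration over $T^{-1/10}\le\mu\le1$ proves (12).

For general $f$ we use Maz'ya's truncation method [11]. By (6),
$$\mathcal E(f)=\frac12\iint G(z,z')\big(f(z)-f(z')\big)^2dz\,dz'+\int(1-G1)f^2\,dz .$$
For $j\in\mathbb Z$ let $f_j=\min\{(2^{-j}|f|-1)_+,1\}$. These are nonnegative nondecreasing functions of $|f|$, and $\sum_j2^jf_j=|f|$. All cross terms in the expansion of $\mathcal E(|f|)$ are therefore nonnegative, and (12) gives
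$$\mathcal E(f)\ge\mathcal E(|f|)\ge\sum_j4^j\mathcal E(f_j)\ge c\,\frac{\log T}{U}\sum_j4^j\big|\{|f|\ge2^{j+1}\}\big|\ge\frac{c}{16}\,\frac{\log T}{U}\,\|f\|^2.\qquad\bullet$$

### 4.3 Spectra of oscillating flows

For a compactly supported probability law $P$ of velocities, define the mean profile and the *leakage* by
$$\bar\phi(r)=\int\varphi(\nu-v\cdot\Omega)\,dP(v),\qquad\beta(P)=\int\frac{\bar\phi}{1+T^2\bar\phi^2}\,dr\in(0,1).\tag{14}$$
The law of a $1$-periodic function $v$ is the distribution of $v(y)$ for $y$ uniform on $\mathbb T=\mathbb R/\mathbb Z$. The next theorem shows that the leakage controls the spacing of the whole spectrum. Its proof uses an operator-valued symbol, obtained by two-scale averaging in the spirit of [12].

**Theorem 4.3.** *Let $v$ be smooth and $1$-periodic, with law $P$, and give the reference slab the velocity $v(nz)$. For all sufficiently large $n$, the operator $Id-K$ has $\eta$-dense spectrum, with*
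$$\eta=C\sqrt{\beta(P)}+\sqrt\epsilon .$$

**Proof:** Write $\beta=\beta(P)$ and $\phi_r(y)=\varphi(\nu-v(y)\cdot\Omega)$.

*Step 1: the averaged operator and its symbol.* Define
$$B:L^2(\mathbb T)\to L^2(\bar\phi\,dr),\qquad B_rf=(Bf)(r)=\frac1{\bar\phi(r)}\int_{\mathbb T}\phi_rf\,dy .$$
Jensen's inequality gives $\|B\|\le1$, and $B1=1$. Also $|B_rf|\le C_v\|f\|$ and $\bar\phi\,dr$ is a probability measure, so $B$ is Hilbert–Schmidt.

For $u\in\mathcal X=L^2((0,T)\times\mathbb T)$, let $I_r(z)$ solve $\mu I_r'=\bar\phi(r)(B_ru-I_r)$ with zero inflow. Set
$$\bar Gu(z,y)=\int\phi_r(y)\,I_r(z)\,dr,\qquad\bar A=Id-\bar G .$$
Extend functions by zero in $z$ and take the unitary Fourier transform. The map $B_ru\mapsto I_r$ is the restriction to $(0,T)$ of the multiplier $\bar\phi/(\bar\phi+i\mu\xi)$. Since $\phi_{-r}=\phi_r$, pairing $r$ with $-r$ gives, for $u,g\in\mathcal X$,
$$\langle\bar Au,g\rangle=\int\langle H(\xi)\hat u(\xi),\hat g(\xi)\rangle\,d\xi,$$
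where
$$H(\xi)=(Id-B^*B)+B^*\vartheta(\xi)^2B,\qquad\vartheta(\xi)=\vartheta_r(\xi)=\frac{|\mu\xi|}{(\bar\phi(r)^2+\mu^2\xi^2)^{1/2}} .$$
Both terms of $H(\xi)$ are nonnegative. In particular, $\bar A$ is self-adjoint and nonnegative.

For each ray, $\vartheta$ is even, vanishes at zero, and is increasing and concave on $[0,\infty)$. It is therefore subadditive, and
$$|\vartheta(\xi)-\vartheta(\xi_0)|\le\frac{|\xi-\xi_0|}{\xi_0}\,\vartheta(\xi_0)\quad(\xi_0>0),\qquad\vartheta(\xi)\le\max\{1,T|\xi|\}\,\vartheta(1/T).\tag{15}$$

Let $h(\xi)=\min\operatorname{spec}H(\xi)$. By (15), $h$ is continuous on $(0,\infty)$. It tends to one as $\xi\to\infty$, because $\|Id-H(\xi)\|\le C_v\int(1-\vartheta(\xi)^2)\bar\phi\,dr\to0$. Testing with the constant function, and using $\vartheta(1/T)^2\le(1+T^2\bar\phi^2)^{-1}$, gives
$$h(\xi)\le(T\xi)^2\beta\qquad\text{for }\xi\ge1/T.\tag{16}$$

*Step 2: wave packets.* Fix $s\in[\sqrt\beta,1)$. By Step 1 there is $\xi_0\ge1/T$ with $h(\xi_0)=s^2$, and (16) gives $s/(T\xi_0)\le\sqrt\beta$. As $Id-H(\xi_0)$ is compact, there is a unit vector $f$ with $H(\xi_0)f=s^2f$. It satisfies $\|\vartheta(\xi_0)Bf\|\le s$.

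Choose once and for all $\Psi\in C_c^\infty(0,1)$ of unit $L^2$ norm, and put
$$u(z,y)=T^{-1/2}\Psi(z/T)\,e^{i\xi_0z}f(y).$$
Then $\|u\|=1$ and $\hat u(\xi)=T^{1/2}\hat\Psi(\zeta)f$, where $\zeta=T(\xi-\xi_0)$. For $g\in\mathcal X$,
$$\langle(\bar A-s^2)u,g\rangle=\int T^{1/2}\hat\Psi(\zeta)\,\big\langle\big(\vartheta(\xi)^2-\vartheta(\xi_0)^2\big)Bf,\,B\hat g(\xi)\big\rangle\,d\xi .$$
Subadditivity and (15) give $\vartheta(\xi_0)\le\vartheta(\xi)+(1+|\zeta|)\vartheta(1/T)$. Hence
$$|\vartheta(\xi)^2-\vartheta(\xi_0)^2|\le\frac{|\zeta|(1+|\zeta|)}{T\xi_0}\;\vartheta(\xi_0)\,\big(2\vartheta(\xi)+\vartheta(1/T)\big).$$
Applying the Cauchy–Schwarz inequality, first in $r$ and then in $\xi$, we obtain
$$|\langle(\bar A-s^2)u,g\rangle|\le C\sqrt\beta\,\Big(\int\big\|\big(2\vartheta(\xi)+\vartheta(1/T)\big)B\hat g(\xi)\big\|^2d\xi\Big)^{1/2}.$$

The function $B_rg$ is supported in $[0,T]$, so $|B_r\hat g(\xi)|^2\le\frac T{2\pi}\|B_rg\|^2$. At least half of its Fourier mass thus lies in $|\xi|\ge1/T$, and
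$$\int\|\vartheta(1/T)B\hat g\|^2d\xi\le2\int\|\vartheta(\xi)B\hat g\|^2d\xi\le2\langle\bar Ag,g\rangle .$$
We have proved that
$$|\langle(\bar A-s^2)u,g\rangle|\le C\sqrt\beta\,\|\bar A^{1/2}g\|\qquad\text{for all }g\in\mathcal X.$$
If $s^2\notin\operatorname{spec}\bar A$, take $g=(\bar A-s^2)^{-1}u$. Then
$$1\le C\sqrt\beta\max_{\lambda\in\operatorname{spec}\bar A}\frac{\sqrt\lambda}{|\lambda-s^2|}\le\frac{C\sqrt\beta}{\min_{\lambda\in\operatorname{spec}\bar A}|\sqrt\lambda-s|}.$$
This holds for every $s\in[\sqrt\beta,1)$. After increasing $C$, it follows that $\bar A$ has $C\sqrt\beta$-dense spectrum.

*Step 3: finite wavelength.* Let $\Lambda^{(n)}$ and $G_n$ be the operators for the velocity $v(nz)$. For $F$ continuous on $[0,T]\times\mathbb T$, periodic averaging gives
$$\int_0^zF(z',nz')\,dz'\longrightarrow\int_0^z\!\!\int_{\mathbb T}F(z',y)\,dy\,dz'\qquad\text{uniformly in }z.\tag{17}$$
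Take a continuous $u\in\mathcal X$ and set $u_n(z)=u(z,nz)$. In the integral form of (2), apply (17) first to the optical depth and then to the source integral. This gives $\Lambda^{(n)}u_n(z,r)\to I_r(z)$ whenever $\mu\ne0$. All these intensities are bounded by $\|u\|_\infty$, and $\phi_r\le C_v/(1+\nu^2)$. By dominated convergence,
$$G_nu_n(z)-(\bar Gu)(z,nz)\to0\quad\text{in }L^2(0,T).$$
The function $\bar Gu$ is continuous, so (17) gives $\|u_n\|\to\|u\|$ and
$$\|(Id-G_n-\lambda)u_n\|\to\|(\bar A-\lambda)u\|\qquad(\lambda\in\mathbb R).$$

Continuous functions are dense in $\mathcal X$ and the operators are self-adjoint. Each $\lambda\in\operatorname{spec}\bar A$ is therefore a limit of points of $\operatorname{spec}(Id-G_n)$. Applying this to a finite net in $\operatorname{spec}\bar A$ shows that $Id-G_n$ has $C\sqrt\beta$-dense spectrum for large $n$.

Finally, passing from $Id-G_n$ to $Id-(1-\epsilon)G_n$ replaces $\lambda\in[0,1]$ by $\lambda+\epsilon(1-\lambda)$. This moves $\sqrt\lambda$ by at most $\sqrt\epsilon$. $\bullet$

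It remains to find laws with small leakage.

**Proposition 4.4.** *The medium at rest has $\beta\le CT^{-1/2}$. For each $U\ge1$ there are smooth $1$-periodic velocities with $|v|\le U$, one horizontal and one vertical, whose laws satisfy, respectively,*
$$\beta\le C\Big(\frac1U+\frac{U^2}{T^2}\Big)\qquad\text{and}\qquad\beta\le C\Big(\frac{\log(2+U)}U+\frac{U^2}{T^2}\Big).$$

**Proof:** The integrand in (14) is at most
$$\min\Big\{\bar\phi,\ \frac1{2T},\ \frac1{T^2\bar\phi}\Big\}.\tag{18}$$
For $v=0$, use the second bound on $|\nu|\le\sqrt T$ and the first elsewhere.

Now fix a direction in which $v\cdot\Omega$ has the semicircle density
$$q_R(w)=\frac2{\pi R^2}\sqrt{R^2-w^2},\qquad|w|\le R,$$
so that $\bar\phi=\varphi*q_R$. By (1),
$$\int_{|\nu|>R}\bar\phi\,d\nu\le\int_{-R}^Rq_R(w)\Big(\frac a{R-w}+\frac a{R+w}\Big)dw=\frac{4a}R .$$
Suppose $R\ge1$. By concavity, $q_R(\nu-s)\ge q_R(\nu)/2$ for $0\le\nu\le R$ and $0\le s\le1/2$. By symmetry, $\bar\phi\ge c\,q_R$ on $[-R,R]$. Since $\int_{-R}^Rq_R^{-1}=\pi^2R^2/2$, (18) gives
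$$\int\frac{\bar\phi}{1+T^2\bar\phi^2}\,d\nu\le C\Big(\min\Big\{1,\frac1R\Big\}+\frac{R^2}{T^2}\Big).\tag{19}$$
For $R<1$, (19) holds because its left side is at most one.

If $P$ is uniform on the horizontal disc of radius $U$, then $v\cdot\Omega$ has density $q_R$ with $R=U\sqrt{1-\mu^2}$. If $P$ has density $q_U$ on the vertical axis, the same is true with $R=U|\mu|$. Integrating (19) over $\mu$ gives the two bounds for these laws.

Each of the two laws is a weak limit of laws of smooth periodic curves in its convex support. Indeed, approximate it by finitely many atoms, let the curve rest at each atom for the corresponding fraction of the period, and join the atoms by short smooth transitions. By dominated convergence, $\beta$ is weakly continuous on laws supported in a fixed ball. The bounds therefore hold for a suitable curve, with $C$ doubled. $\bullet$

### 4.4 Main results

**Theorem 4.4.** *Assume (1) and the CRD model (3). Let $T\ge3$, $V\in[0,\infty]$, $\epsilon\in[0,1/2]$, and*
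$$M=\min\{\epsilon^{-1/2},\ T^{1/3},\ T^{1/4}+V^{1/2}\}.$$

1. *For every medium in $\mathcal C(T,V,\epsilon)$ we have $\operatorname{spec}(\Lambda\Sigma)\subset[0,1-cM^{-2}]$, and*
$$\rho_m(b)\le2e^{-c(m-1)/M}\qquad\text{for all }b\ne0,\ m\ge1.$$
2. *There are a smooth horizontal velocity with $|v|\le V$ and a continuous source $t\ge0$ in the reference slab such that $\Lambda\Sigma$ has spectral radius at least $1-CM^{-2}$, and*
$$\rho_m(\Lambda t)\ge3/5\qquad\text{for all }m\le cM.$$
3. *For the medium of part 2, along every refinement sequence, there are nonnegative right-hand sides for which the Euclidean lower bound (8) holds for all $m\le cM$.*

**Proof:** Part 1 follows from Theorem 4.1 and Proposition 4.1.

For part 2, take $v=0$ if $V\le\sqrt T$. Otherwise take the horizontal velocity of Proposition 4.4 with $U=\min\{V,T^{2/3}\}$, for which $U^2/T^2\le1/U$. In both cases $\beta\le CM^{-2}$. By Theorem 4.3, the velocity $v(nz)$ with $n$ large makes the spectrum of $Id-K$ $\eta$-dense, with $\eta\le C/M$. Taking $s=0$ in Definition 4.1 gives the bound on the spectral radius.

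Now apply Propositions 4.2 and 4.3 with $m=\lfloor1/(160\eta)\rfloor$. As GMRES residuals are nonincreasing, this proves the rest of part 2 and part 3. If this $m$ is zero, the residual bounds are trivial. $\bullet$

**Theorem 4.5.** *Restrict $\mathcal C(T,\infty,\epsilon)$ to slabs with vertical velocity. Then the three parts of Theorem 4.4 hold, with a vertical velocity in part 2, for*
$$M=\min\{\epsilon^{-1/2},\ (T/\log T)^{1/3}\}.$$

**Proof:** Repeat the preceding proof with Theorem 4.2 in place of Theorem 4.1. For the lower bounds use the vertical velocity of Proposition 4.4 with $U=T^{2/3}(\log T)^{1/3}$, which has $\beta\le C(\log T/T)^{2/3}$. $\bullet$

**Remark 4.1.** Take $\epsilon=0$. With $V=0$, Theorem 4.4 shows that the reference slab at rest has a gap of order $T^{-1/2}$ and a worst-case iteration count of order $T^{1/4}$. With $V=T^{2/3}$, a divergence-free flow in the same slab changes these orders to $T^{-2/3}$ and $T^{1/3}$. In both cases $K$ is compact, and $A_N$ has at least $N-N_s$ eigenvalues equal to one. The two matrix sequences therefore have the same constant symbol.

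## 5 An explicit example

The extremal flows were designed for the purpose, but a single sine wave already exceeds the static exponent.

**Proposition 5.1.** *In the reference slab with $\epsilon=0$, let*
$$v(z)=\big(0,\,0,\,T^{5/7}\sin(2\pi nz)\big),$$
*with $n$ sufficiently large in terms of $T$ and $\varphi$. Then the lower bounds in parts 2 and 3 of Theorem 4.4 hold with $M$ replaced by $T^{2/7}$.*

**Proof:** The line-of-sight velocity has the arcsine density $q(w)=\pi^{-1}(R^2-w^2)^{-1/2}$, with $R=T^{5/7}|\mu|$. For $d>0$, (1) gives
$$\int_{|\nu|>R+d}\bar\phi\,d\nu\le2a\int_{-R}^R\frac{q(w)}{R+d-w}\,dw=\frac{2a}{\sqrt{(R+d)^2-R^2}}\le\frac{C}{\sqrt{Rd}} .$$
By (18), the range $R<|\nu|\le R+d$ contributes at most $d/T$ to the frequency integral in (14). The range $|\nu|\le R$ contributes at most $1/T$ if $R<1$. If $R\ge1$, it contributes at most $CR^2/T^2$, because $\bar\phi\ge c/R$ there.

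With $d=(T^2/R)^{1/3}$, the total is at most
$$C\Big((RT)^{-1/3}+\frac{R^2}{T^2}+\frac1T\Big)\le C\,|\mu|^{-1/3}\,T^{-4/7}.$$
Thus $\beta\le CT^{-4/7}$, and Theorem 4.3 and Propositions 4.2 and 4.3 apply as before. $\bullet$

## 6 Conclusions

For isotropic and dipole CRD scattering with Lorentz wings, we determined up to constants the worst-case dependence of unpreconditioned GMRES on optical thickness, speed and photon destruction. The robustness under refinement observed in [1] does not extend to these parameters. Over the class $\mathcal C(T,V,\epsilon)$, the iteration count stays bounded exactly when $\min\{T,1/\epsilon\}$ does. Bulk motions can add a factor of order $T^{1/12}$ to the static worst case, and no more. Within this class, heterogeneity and geometry add nothing to the order attained by a homogeneous slab.

The results have the following limits.

- The upper bounds concern full GMRES for the continuous operator in the opacity-weighted norm. For the implicit Euler matrices we proved only lower bounds, in the refinement limit.
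- The constants depend on the profile, hence on the damping parameter of a Voigt line. Pure Doppler profiles and partial redistribution are not covered.
- The extremal flows are fast, and we did not estimate the wavelength they require. They mark the limit of any estimate that is uniform in the velocity, and are not proposed as models of the solar atmosphere.

The sharp law under an additional bound on the velocity gradient remains open.
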